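# Completely Separating Systems of $k$-Sets and Labeled Coupon Collection by Intersections: The Minimum to Within One for Large $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Labeled Coupon Collector Problem (LCCP), a hidden labeling of $n$ coupons is deduced from unordered samples of $k$ coupons and their labels. We study the smallest number $R(n,k)$ of samples for which every label can be found by a pure intersection attack. This is the minimum size of a completely separating system of $k$-sets, and the corresponding question for sets of size at most $k$ was posed by Katona in 1973. We define an explicit integer $\mu(n,k)$ and prove that it is a lower bound for both problems whenever $2\le k\le n/2$. We then show that both minima equal $\mu(n,k)$ or $\mu(n,k)+1$ for all $n\ge 2k$, provided that $k$ exceeds an absolute constant. As $n\to\infty$, both equal $\mu(n,k)$ for all but $o(n)$ values of $k\le n/2$. The lower bound rests on a local Kruskal–Katona inequality for antichains, and the upper bound on constructions of exactly regular antichains of prescribed size.

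## 1. Introduction

Rényi [15] asked how many subsets of an $n$-set are needed to separate every pair of its elements. Katona [6] solved the problem in which each subset has at most $k$ elements. Tan, Bar-Lev, Gabrys, Yakhini and Siegel [18] recently met this problem in their study of the *Labeled Coupon Collector Problem* (LCCP). There, $n$ coupons carry distinct hidden labels, and a sample shows $k$ coupons together with the unordered set of their labels. They proved that the labeling can be deduced exactly when the samples form a separating system, which must also cover the coupons if the label set is unknown. They also determined the minimum number of samples.

Their motivation includes the *intersection attack* on a threshold mix. In its basic form, this attack watches one sender and intersects the recipient sets of the batches in which that sender took part. The peeling algorithm of [18] needs more than this, since it deletes labels already deduced for other coupons. We ask how many samples are required if each label must be found by intersections alone.

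**Example 1.1.** Let $n=6$ and $k=3$. The samples $\{1,2,4\},\{1,3,5\},\{2,3,6\}$ determine the labeling. However, coupon $4$ occurs only once, so its label is found only after those of coupons $1$ and $2$. With the four samples $\{1,2,3\},\{1,4,5\},\{2,4,6\},\{3,5,6\}$, each label is the intersection of two observed label sets.

Systems of the second kind are the *completely separating systems* of Dickson [3]. Without a size restriction, their minimum size was found by Spencer [17]. Katona [7] asked for the minimum $R_\le(n,k)$ when all sets have size at most $k$. Ramsay, Roberts and Ruskey [14] studied the minimum $R(n,k)$ for sets of size exactly $k$, which is the version relevant to the LCCP.

Cai [2] solved Katona's problem for $n>k^2/2$, and Ramsay and Roberts [13] determined $R(n,k)$ for $n\ge\binom k2$; see also [16]. For smaller $n$, Kündgen, Mubayi and Tetali [10] obtained first-order asymptotics in wide ranges. To our knowledge, finer results for $2k\le n<\binom k2$ have been limited to small cases, special families of parameters, and a narrow strip below $\binom k2$.

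In this paper, we determine both minima to within one for all large $k$. For an integer $m\ge 2n/k$, write
$$mk=rn+A,\qquad 0\le A<n.$$
Let $\mu(n,k)$ be the least such $m$ for which
$$n\le\binom mr\qquad\text{or}\qquad \frac{n-A}{\binom mr}+\left(\frac{A}{\binom m{r+1}}\right)^{1-1/r}\le 1 .$$
Our main result, Theorem 3.8, states that there is an absolute constant $k_0$ such that
$$\mu(n,k)\le R_\le(n,k)\le R(n,k)\le\mu(n,k)+1\qquad\text{for all } k\ge k_0 \text{ and } n\ge 2k .$$
The lower bound holds for every $k\ge2$. For each large $n$, it is exact for almost every $k\le n/2$ (Theorem 4.1), although the value $\mu+1$ also occurs infinitely often. The exponent $1-1/r$ is essential: replacing it by $1$, as the LYM inequality would suggest, can change the answer by order $\sqrt k$.

Several ideas come from earlier work. The passage to antichains is Spencer's. The convexity argument for the LYM inequality goes back to Kleitman and Milner [9]. The reduction to two consecutive set sizes is in the spirit of the flat antichain theorem of Lieby [11] and Kisvölcsey [8], which does not control degrees. Applying the Kruskal–Katona theorem to links, with disjoint cliques as the extremal configuration, is familiar from degree-constrained shadow problems [4, 5]. Cyclic orbits are used to build almost regular matrices in [18].

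Section 2 sets up the problem. Section 3 proves the lower bound, gives the constructions, and combines them. Section 4 treats exact values and the cost of using only intersections, and Section 5 lists open questions. One construction is deferred to the Appendix.

## 2. Preliminaries

### 2.1. Problem Statement and Notations

Let $f$ be an injective labeling of $[n]$, where $n\ge2$, and let $S_1,\dots,S_m\subseteq[n]$ be samples. As in [18], the *index set* of coupon $j$ is $I(j)=\{i:j\in S_i\}$. The samples are *completely separating* if for all $j\ne j'$ some $S_i$ contains $j$ but not $j'$.

**Problem.** Find the least number $R(n,k)$ of samples of size $k$, and the least number $R_\le(n,k)$ of samples of size at most $k$, that are completely separating.

Clearly $R_\le(n,k)\le R(n,k)$. Complementation gives $R(n,k)=R(n,n-k)$, and $R(n,1)=n$. We therefore assume throughout that $2\le k\le n/2$.

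**Definition 2.1.** For $1\le j<m$, put $\sigma_{m,j}(0)=0$ and
$$\sigma_{m,j}(t)=\binom mj\left(t\Big/\binom m{j+1}\right)^{1-1/j}\qquad(t>0).$$
For an integer $m\ge 2n/k$, put
$$r=\lfloor mk/n\rfloor,\quad A=mk-rn,\quad B=n-A,\quad H=\binom mr-B,\quad \sigma=\sigma_{m,r}(A).$$
We call such an $m$ *admissible* if $H\ge\min\{A,\sigma\}$. The least admissible $m$ is $\mu(n,k)$.

Since $H\ge A$ is equivalent to $n\le\binom mr$, this agrees with the Introduction. Note that $2\le r\le m/2$, and that $A=0$ if $r=m/2$.

A family of $A$ sets of size $r+1$ and $B$ sets of size $r$ has $n$ members and total size $mk$. It leaves $H$ of the $r$-sets unused. We also write
$$X=\binom{m-1}{r-1},\quad Y=\binom{m-1}r,\quad \lambda=\frac{m-r}{r+1},\quad \alpha=\frac A{\binom m{r+1}},\quad a=\frac{(r+1)A}m=\alpha Y,\quad d=k-X .$$
Then $a\le\min\{A,k\}$ and
$$md=(r+1)A-rH. \tag{2.1}$$
If $H\ge\sigma$, then $\alpha\le1$ and $B/\binom mr+\alpha\le1$. Hence every admissible $m$ satisfies
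$$n\le\max\left\{\binom mr,\binom m{r+1}\right\}\le2^m. \tag{2.2}$$

### 2.2. Connection to Antichains

**Lemma 2.2.** *The following are equivalent:*

*(a) $\bigcap_{i\in I(j)}f(S_i)=\{f(j)\}$ for every $j$;*

*(b) the samples are completely separating;*

*(c) $I(1),\dots,I(n)$ are distinct and form an antichain in $2^{[m]}$.*

*Proof.* The label $f(j')$ lies in the intersection in (a) exactly when $I(j)\subseteq I(j')$. Each statement says that this never happens for $j'\ne j$. ∎

The *degree* of $i\in[m]$ in a family is the number of members containing $i$. In (c), this degree is $|S_i|$. We call $(m,n,k)$ *realizable* if some antichain on $[m]$ has $n$ members and all degrees equal to $k$. Thus $R(n,k)$ is the least $m$ for which $(m,n,k)$ is realizable.

### 2.3. The Shadow Function

The *shadow* $\partial\mathcal A$ of a family of $j$-sets consists of the $(j-1)$-subsets of its members. We use the following form of the Kruskal–Katona theorem [1].

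**(KK)** *A nonempty family of density $\delta$ among the $j$-subsets of a set has a shadow of density at least $\delta^{1-1/j}$.*

This also follows from Lovász's version [12]. Indeed, if the ground set has size $N$ and the family has size $\binom xj$, then $\delta=\prod_{l<j}\frac{x-l}{N-l}$, and the last factor is the smallest.

**Lemma 2.3.** *Let $t>0$ and $2\le j<m$.*

*(a) If $t\le m$, then $\sigma_{m,j}(t)\ge t$. If $t\ge m$, then $\sigma_{m,j}(t)$ is nondecreasing in $j$.*

*(b) If $j\le m-2$, then $\sigma_{m,j}(t)\le\big(1+\frac1{j(m-1)}\big)\sigma_{m-1,j}(t)$.*

*(c) If $3\le r\le m/2$ and $s\lambda\ge1$, then $\sigma_{m,r}(t)\le st+8X/(s^2m)$.*

*Proof.* Put $\theta_l=\big((1+\frac1l)(1+\frac1{m-l})\big)^{l-1}$. This is at least $1$, increasing in $l$, and nonincreasing in $m$. A telescoping product gives $\binom m{j+1}\big(\frac{j+1}{m-j}\big)^j=m\theta_1\cdots\theta_j$, and therefore
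$$\sigma_{m,j}(t)=t\,(m/t)^{1/j}(\theta_1\cdots\theta_j)^{1/j}.$$
Parts (a) and (b) follow.

For (c), the weighted AM–GM inequality gives
$$x^{1-1/r}\le ux+u^{1-r}/r\qquad(x\ge0,\ u>0). \tag{2.3}$$
Take $x=t/\binom m{r+1}$ and $u=s\lambda\geq 1$. Then $\sigma_{m,r}(t)\le st+mX/(rs\lambda)^2$, and $r\lambda\ge3m/8$. ∎

## 3. The Minimum Number of Samples

### 3.1. Lower Bound

**Theorem 3.1.** *Let $2\le k\le n/2$. If an antichain on $[m]$ has $n$ members and maximum degree at most $k$, then $m$ is admissible. Consequently, $R_\le(n,k)\ge\mu(n,k)$.*

*Proof.* Let $\mathcal F$ be the antichain. If it has $s$ singletons, then its other members have size at least $2$ and avoid those $s$ points. So $2(n-s)\le(m-s)k$, which gives $mk\ge2n$. Write $\sigma_j=\sigma_{m,j}$.

*Step 1: localization.* Since $\sum_i\sum_{F\ni i}1/|F|=n$, some point $i$ has $\sum_{F\ni i}1/|F|\ge n/m$. Let $\gamma_j$ be $m/j$ times the number of members of size $j$ containing $i$. Multiply all $\gamma_j$ by a common factor at most $1$ so that
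$$\sum_j\gamma_j=n,\qquad\sum_jj\gamma_j\le mk. \tag{3.1}$$
Define $U_m=\gamma_m$ and $U_j=\gamma_j+\sigma_j(U_{j+1})$ for $1\le j<m$. We claim that
$$U_j\le\binom mj\quad\text{for all }j. \tag{3.2}$$

Let $\mathcal D_j$ be the family of $j$-sets that contain $i$ and lie in a member of $\mathcal F$, and put $U_j'=\frac mj|\mathcal D_j|$. Its density among the $j$-sets containing $i$ is $U'_j/\binom mj$. Because $\mathcal F$ is an antichain, no member of size $j$ lies in the shadow of $\mathcal D_{j+1}$. Applying (KK) to $\mathcal D_{j+1}$ with $i$ deleted gives $U_j'\ge\gamma_j+\sigma_j(U'_{j+1})$. Hence $U_j\le U_j'\le\binom mj$, as claimed.

From now on we use only (3.1) and (3.2). Put $\tau_j=\sum_{l\ge j}\gamma_l$. If $U_j>\tau_j$ for some $j$, replace $\gamma_j$ by $\tau_j$ and all later terms by $0$. This preserves (3.1) and (3.2), and it lowers the largest index of a nonzero term. We may therefore assume that $U_j\le\tau_j$ for all $j$.

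*Step 2: the LYM inequality.* We have $\sigma_j(U_{j+1})/\binom mj\ge U_{j+1}/\binom m{j+1}$. Thus, for every $s$,
$$\sum_{j<s}\frac{\gamma_j}{\binom mj}+\frac{U_s}{\binom ms}\le1. \tag{3.3}$$
The piecewise linear interpolation of $j\mapsto1/\binom mj$ is convex, and it is nonincreasing on $[0,m/2]$. Jensen's inequality and (3.3) with $s=m$ give $B/\binom mr+\alpha\le1$.

If $r=m/2$, then $A=0$ and we are done. Otherwise $\lambda\ge1$, and $n\le N:=\binom m{r+1}$.

*Step 3: the levels above $r$.* On $[0,N]$, let $G(t)=\max\{0,t-\sigma_r(t)\}$. This function is convex and nondecreasing, and $G(0)=0$. Its slope is at most $s_*=1-(1-1/r)/\lambda$. Extend $G$ beyond $N$ with slope $s_*$. The extension is still convex, and hence superadditive.

By Lemma 2.3(a), $t-\sigma_j(t)\le G(t)$ for $j\ge r$ and $0\le t\le N$. Put $A^+=\sum_{j>r}(j-r)\gamma_j=\sum_{j>r}\tau_j$. Then
$$\sum_{j\ge r}\gamma_j=U_r+\sum_{j>r}\big(U_j-\sigma_{j-1}(U_j)\big)\le U_r+\sum_{j>r}G(\tau_j)\le U_r+G(A^+).$$

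*Step 4: the levels below $r$.* Put $\nu=(m-r+1)/r$ and $A^-=\sum_{j<r}(r-j)\gamma_j$. For $j<r$,
$$\binom mr\Big/\binom mj\ge\nu^{r-j}\ge1+(r-j)(\nu-1).$$
So (3.3) with $s=r$ gives $\sum_{j<r}\gamma_j\le\binom mr-U_r-(\nu-1)A^-$. Adding the inequality from Step 3, we obtain
$$n\le\binom mr+G(A^+)-(\nu-1)A^-.$$

By (3.1), $A^+\le A+A^-$. Moreover, with $x=(m-r)/r\ge1$,
$$\nu-1-s_*=x+\frac1r+\frac{1-r^{-2}}x-2\ge0 .$$
It follows that $n\le\binom mr+G(A)$. Equivalently, $H\ge A-G(A)=\min\{A,\sigma\}$. ∎

### 3.2. Constructions

We now build regular antichains on the levels $r$ and $r+1$. The $(r+1)$-sets must have a shadow that fits among the $H$ unused $r$-sets. Disjoint cliques have nearly optimal shadows, but their size need not divide $m$. We handle the remaining points with arcs of a cycle.

Throughout this section, asymptotic notation refers to $m\to\infty$, uniformly in the other parameters except for a fixed $\varepsilon$. An *orbit* is an orbit under the shifts of a cyclic group, and it is *full* if its size is the order of the group.

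The first construction turns a shift-invariant family into an exactly regular antichain.

**Proposition 3.2.** *Let $m$ be sufficiently large and $n\ge10rm$. Suppose that a shift-invariant family $\mathcal A$ of $(r+1)$-subsets of $\mathbb Z_m$ satisfies*
$$|\mathcal A|\ge A+11rm^2,\qquad|\partial\mathcal A|\le H-17r^2m .$$
*Then $(m,n,k)$ is realizable.*

*Proof.* See the Appendix. ∎

An *$\ell$-arc* is a set of $\ell$ consecutive points of a cycle. At most $m\binom{\ell-1}{v-1}$ of the $v$-subsets of $\mathbb Z_m$ lie in an $\ell$-arc. If $\ell\le m/2$, these subsets form exactly $\binom{\ell-1}{v-1}$ full orbits. Let $\mathcal A_\ell$ be the family of $(r+1)$-sets that lie in an $\ell$-arc. For $r<\ell\le m/2$,
$$|\mathcal A_\ell|=m\binom{\ell-1}r,\qquad|\partial\mathcal A_\ell|=m\binom{\ell-1}{r-1}. \tag{3.4}$$

The loss from using arcs in place of cliques is measured by $\kappa_r=r(r+1)^{1/r-1}$. For all $r\ge2$,
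$$1\le\kappa_r<1.197. \tag{3.5}$$
The lower bound is the inequality $(1+1/r)^r\le r+1$. For $r\le6$, the largest value is $\kappa_4=1.1962\ldots$. For $r\ge7$, we have $\ln\kappa_r\le\frac{\ln(r+1)}r-\frac1{r+1}$, and the right side is decreasing and less than $0.173$.

Arcs alone suffice when only a few cliques would fit.

**Lemma 3.3.** *Suppose that $2\le r\le\ln^2m$, $n\ge10rm$ and $\rho\ge m/5.01$. Put $P=\rho^r/r!$, and suppose that*
$$A\le(1+o(1))\frac{mP}{r+1},\qquad H\ge(1-o(1))\Big(\frac m\rho+0.99\Big)P .$$
*Then $(m,n,k)$ is realizable for large $m$.*

*Proof.* Since $H\le m^r/r!$, we have $(\rho/m)^r\le0.51$. Also $r^2m=o(P)$. Therefore
$$A^*:=\max\Big\{A,\frac{mP}{r+1}\Big\}+11rm^2=(1+o(1))\frac{mP}{r+1}<\binom m{r+1}.$$
Let $\ell$ be least with $|\mathcal A_\ell|\ge A^*$. From $|\mathcal A_\ell|\le m\ell^r/r!$ we get $\ell\ge\rho(r+1)^{-1/r}\ge\rho/\sqrt3$. Moreover,
$$|\mathcal A_\ell\setminus\mathcal A_{\ell-1}|\le m\binom{\ell-2}{r-1}=O(r^2/m)\binom\ell{r+1}=o(|\mathcal A_\ell|).$$
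Hence $|\mathcal A_\ell|=(1+o(1))mP/(r+1)$.

If $\ell\le m/2$, then (3.4) and (3.5) give
$$|\partial\mathcal A_\ell|=\frac r{\ell-r}|\mathcal A_\ell|\le(1+o(1))\kappa_r\frac m\rho P\le\Big(\frac m\rho+0.988\Big)P,$$
because $0.197\cdot5.01<0.987$.

If $\ell>m/2$, we use the fact that each set in the shadow lies in at least $\ell-r$ members. This gives $|\partial\mathcal A_\ell|\le(1+o(1))mP/\ell$, and
$$\frac m\ell-\frac m\rho=\frac m\ell\Big(1-\frac\ell\rho\Big)\le2\Big(1-\frac1{\sqrt3}\Big)<0.85 .$$

In both cases Proposition 3.2 applies. ∎

The second construction combines $J$ cliques with one short cycle. It is not asymptotic.

**Proposition 3.4.** *Suppose that $d\ge0$. Let $c,\ell\ge3r$, $J\ge3$ and $L>2(\ell+r)$ be integers with $m=Jc+L$. Let $w$ be the integer with*
$$0\le w-\binom{\ell-1}{r-1}\le r,\qquad (r+1)\mid d+rw,$$
*and put $Z=H-Lw-J\binom cr$. Then $(m,n,k)$ is realizable provided that:*

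*(i) $d\le(r+1)(\ell-2r)^r/r!$;*

*(ii) $\max\{9,J\}\le Z\le J\big(\binom cr-1\big)$;*

*(iii) $cd+r\binom cr+rZ/J\le(c-r)\binom cr$.*

*Proof.* Partition $[m]$ into blocks $V_1,\dots,V_J$ of size $c$ and a cycle $W=\mathbb Z_L$. We will declare $H$ of the $r$-sets to be *holes*. Our family consists of the other $B$ sets of size $r$, together with $A$ sets of size $r+1$ whose $r$-subsets are all holes. A point has degree $k$ exactly when its degree among the $(r+1)$-sets exceeds its degree among the holes by $d$.

*The cycle.* Take $w$ full orbits of $r$-sets lying in $(\ell+r)$-arcs of $W$ as holes, including all $r$-sets that lie in $\ell$-arcs. Choose $(d+rw)/(r+1)$ full orbits of $(r+1)$-sets lying in $\ell$-arcs. There are enough of them, because $r^2\le\binom{\ell-1}{r-1}$ and
$$(r+1)\binom{\ell-1}r-rw\ge(r+1)\left[\binom{\ell-1}r-\binom{\ell-1}{r-1}\right]=(r+1)\binom{\ell-1}{r-1}\frac{\ell-2r}r\ge d .$$
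Every point of $W$ now has the required degree.

*The blocks.* Declare every $r$-set inside a block to be a hole. By (2.1), the number $A'$ of $(r+1)$-sets still to be chosen satisfies
$$(r+1)A'=Jcd+rJ\binom cr+rZ .$$
By (iii), $0\le A'\le J\binom c{r+1}$. Choose $A_t\in\{\lfloor A'/J\rfloor,\lceil A'/J\rceil\}$ sets inside $V_t$, with $\sum_t A_t=A'$, and put
$$\zeta_t=(r+1)A_t-cd-r\binom cr .$$
Then $\sum_t\zeta_t=rZ$ and $|\zeta_t-rZ/J|<r+1$. By (ii) and $J\ge3$,
$$0\le\zeta_t\le\min\left\{r\binom cr,\ (r-1)Z\right\}.$$

Write down $\zeta_1$ copies of the symbol $1$, then $\zeta_2$ copies of $2$, and so on. Deal this list cyclically into $Z$ hands of $r$ symbols. Since $\zeta_t\le(r-1)Z$, every hand contains at least two different symbols.

A hand with multiplicities $j_1,\dots,j_J$ describes the $r$-sets that meet each $V_t$ in $j_t$ points. The number of these sets is
$$\prod_t\binom c{j_t}\ge\frac{r!}{\prod_tj_t!}\binom cr\ge r\binom cr .$$
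No hand occurs more than $\max_t\zeta_t$ times. We can therefore represent the hands by $Z$ distinct sets, and we take these as the remaining holes. The degrees in each block now sum to $ck$.

*Equalization.* Suppose that $i,i'$ lie in the same block and $\deg i>k>\deg i'$. Then some member $F$ has $i\in F$ and $i'\notin F$, while $F-i+i'$ is not a member. Replace $F$ by $F-i+i'$.

The new set is either an $(r+1)$-set inside a block, or an $r$-set that meets a block without lying inside it. So the family remains an antichain. The replacement decreases $\sum_x|\deg x-k|$, and repeating it makes every degree equal to $k$. ∎

### 3.3. Existence of Regular Antichains

The next theorem shows that the condition $H\ge\sigma$ is sufficient up to a small margin.

**Theorem 3.5.** *Fix $\varepsilon>0$. Let $m$ be sufficiently large in terms of $\varepsilon$, and let $r\ge3$ and $n\ge10rm$. Then $(m,n,k)$ is realizable in each of the following situations:*

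*(a) $r>\ln^2m$ and $H\ge\sigma+\varepsilon a+\varepsilon X$;*

*(b) $r\le\ln^2m$ and $H\ge\sigma+0.99a+\varepsilon X$.*

*Proof.* (a) We have $\alpha\le\sigma/\binom mr\le1-\varepsilon r/m$. Since $\binom m{r+1}$ grows faster than every power of $m$, it follows that $A+11rm^2\le\binom m{r+1}$.

Put $g=\lceil10(m/r)\ln m\rceil=o(m)$. The $(r+1)$-subsets of an $(m-g)$-set have density at most $(1-g/m)^{r+1}\le m^{-10}$. Build $\mathcal A$ by repeatedly adding all $(r+1)$-subsets of all shifts of one $(m-g)$-set, and stop as soon as $|\mathcal A|\ge A+11rm^2$. Then $\mathcal A$ has density at most $\alpha+2m^{-9}$.

Each set in its shadow lies in at least $m-g-r$ members. Therefore
$$|\partial\mathcal A|\le(\alpha+2m^{-9})\binom mr\frac{m-r}{m-r-g}\le\sigma+o(a)+o(X),$$
where we used $\alpha\binom mr\le\min\{\sigma,2a\}$. Proposition 3.2 applies.

(b) Put $\rho=m\alpha^{1/r}\le m$ and $P=\rho^r/r!$. Then $a\le P$, and
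$$a=\big(1-O(r^2/m)\big)P,\qquad\sigma=\big(1-O(r^2/m)\big)\frac{m\rho^{r-1}}{r!},\qquad X=(1-o(1))\frac{m^{r-1}}{(r-1)!}.$$
If $m\le5.01\rho$, we apply Lemma 3.3. Assume from now on that $m>5.01\rho$. Since $r\ge3$,
$$\frac{mx^{r-1}}{(r-1)!}=o(X)\qquad\text{whenever }0\le x\le2m^{0.4}. \tag{3.6}$$

**Case 1: $H\ge1.25\sigma$.** Combining this with the hypothesis gives $H\ge1.2\sigma+0.2\varepsilon X$. Take
$$\ell=\big\lceil\rho(r+1)^{-1/r}+(11r\cdot r!\,m)^{1/r}\big\rceil+r=\rho(r+1)^{-1/r}+O(rm^{1/3}).$$
Then $\ell\le m/2$, and (3.4) gives $|\mathcal A_\ell|\ge m(\ell-r)^r/r!\ge A+11rm^2$.

If $\rho\ge m^{0.4}$, then $|\partial\mathcal A_\ell|\le(1+o(1))\kappa_r\sigma\le1.2\sigma$. Otherwise $|\partial\mathcal A_\ell|=o(X)$ by (3.6). Since $r^2m=o(X)$, Proposition 3.2 applies.

**Case 2: $H<1.25\sigma$.** Now $\sigma>4\varepsilon X$, so $\rho\ge m^{0.4}$ by (3.6). Take
$$c=\lceil\rho\rceil+3r,\qquad\ell=\lceil\rho(r+1)^{-1/r}\rceil+3r .$$
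Choose $L\equiv m\pmod c$ with $2(\ell+r)<L\le2(\ell+r)+c$, and put $J=(m-L)/c$. Then $L\le(3+o(1))\rho$. Hence $Jc\ge0.4m$ and $Jc>2c$, so $J\ge3$.

By (2.1), $d=a-rH/m$, where $rH/m=O(rP/\rho)=o(a)$. Thus $0\le d\le P$, and condition (i) of Proposition 3.4 holds.

Next,
$$J\binom cr=\big(1+O(r^2/\rho)\big)\frac{JcP}\rho,\qquad w=(1+o(1))\frac{\kappa_rP}\rho .$$
The quantity $r^2mP/\rho^2$ is $o(P)$ if $\rho\ge m^{0.6}$. Otherwise it is $O\big(r(\rho/m)^{r-2}X\big)=o(X)$. Consequently,
$$Z=H-\sigma-(\kappa_r-1)\frac L\rho P+o(P+X),\qquad0\le(\kappa_r-1)\frac L\rho\le0.6 .$$
The hypothesis on $H$ gives $Z\ge\varepsilon X/2\ge m$. In the other direction, $P+X=O(\sigma)$, so $Z\le(0.25+o(1))\sigma$, whereas $J\binom cr\ge(0.4-o(1))\sigma$. This proves (ii).

Finally,
$$\frac{c-3r}c\binom cr\ge\frac{(c-3r)^r}{r!}\ge d .$$
Together with $Z/J\le\binom cr$, this gives (iii). ∎

For $r=2$, rounding errors are comparable to the gain from one sample, so we track the constants.

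**Lemma 3.6.** *Let $m$ be sufficiently large, and let $r=2$, $n\ge20m$ and $d\ge0$. Put $y=\sqrt{2d+1}$. If*
$$H\ge\tfrac12(m-1)(y+5)+d,$$
*then $(m,n,k)$ is realizable.*

*Proof.* The hypothesis reads $H\ge\frac12m(y+5)+\frac12y^2-\frac12y-3$. For large $m$, this exceeds $\frac12m(y+4.9)+0.4975y^2$. Hence there is $\rho\ge y\ge1$ with
$$H=\tfrac12m(\rho+4.9)+0.4975\rho^2 .$$
If $m\le5.01\rho$, then $3A=md+2H\le m\rho^2/2+m^2$, and Lemma 3.3 applies.

Otherwise take $c=\lfloor\rho+5.5\rfloor\ge6$ and $\ell=\lceil\rho/\sqrt3\rceil+6$. Choose $L$ and $J$ as in Case 2 above. Then $L\le2.16\rho+O(1)$, so $Jc\ge m/2>2c$. Condition (i) holds because $2d\le\rho^2-1$.

Since $w=\rho/\sqrt3+O(1)$, we have
$$Z=\tfrac12Jc(\rho+5.9-c)+e,\qquad e=L\big(\tfrac12(\rho+4.9)-w\big)+0.4975\rho^2 ,$$
where $-O(1)\le e\le\rho^2/2+O(1)$. As $0.4\le\rho+5.9-c<1.4$, the number $z=2Z/(Jc)$ satisfies
$$\tfrac13\le z\le1.5+0.4\rho\le c-2 .$$
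This gives (ii). Condition (iii) reduces to $2d+2z\le(c-1)(c-4)$. It holds because
$$2d+2z\le\rho^2+0.8\rho+2\le(\rho+3.5)(\rho+0.5)\le(c-1)(c-4). \qquad ∎$$

### 3.4. Characterization to Within One Sample

It remains to show that one additional sample supplies the required margin. A subscript $0$ refers to the parameters of $m-1$, with $n$ and $k$ unchanged.

**Lemma 3.7.** *Let $m$ be sufficiently large, and suppose that $m-1$ is admissible and $r\ge3$. Then $H\ge\sigma+X/2$. If $\lambda\ge100$, then $H\ge\sigma+0.99a+X/2$.*

*Proof.* Since $k\le n/2$, we have $r_0\in\{r-1,r\}$. Put $s=0.01$ if $\lambda\ge100$, and $s=1$ otherwise. If $A>0$, then $r<m/2$, so $s\lambda\ge1$ and Lemma 2.3(c) is available.

Suppose first that $n\le Y$. Then $H=X+Y-n+A\ge X+A$, so
$$H-\sigma\ge(1-s)A+(1-o(1))X .$$

Now suppose that $n>Y$. By (2.2), we must have $r_0=r$. Then $H_0<A_0$, so admissibility gives $\sigma_0\le H_0\le Y$. Also $A=A_0+k$ and $H=H_0+X+k$. By the subadditivity of $\sigma_{m,r}$ and Lemma 2.3(b),(c),
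$$\sigma\le\sigma_{m,r}(A_0)+\sigma_{m,r}(k)\le\sigma_0+\frac Y{r(m-1)}+sk+o(X).$$
Since $Y/(r(m-1))\le X/r^2\le X/9$, we obtain
$$H-\sigma\ge(1-s)k+(8/9-o(1))X .$$

In both cases the claim follows from $a\le\min\{A,k\}$. ∎

**Theorem 3.8.** *There is an absolute constant $k_0$ such that, for all $k\ge k_0$ and all $n\ge2k$,*
$$\mu(n,k)\le R_\le(n,k)\le R(n,k)\le\mu(n,k)+1 .$$

*Proof.* Write $\mu=\mu(n,k)$. By Theorem 3.1, only the last inequality needs proof.

*The range $n\ge\binom k2$.* For large $k$, Ramsay and Roberts [13] proved that $R(n,k)=k+1$ when $\binom k2\le n\le k^2/2$. They also proved that $R(n,k)=\lceil2n/k\rceil$ when $n>k^2/2$, except at $n=\binom{k+1}2-1$. At that value, $(k+2,n,k)$ is realized by the $3$-arcs of $\mathbb Z_{k+2}$ together with all pairs that lie in no $3$-arc. Thus $R(n,k)\le\max\{k,\lceil2n/k\rceil\}+1$.

By definition, $\mu\ge\lceil2n/k\rceil\ge k-1$. The equality $\mu=k-1$ would force $n=\binom k2$ and $H<0$. So $\mu\ge\max\{k,\lceil2n/k\rceil\}$, as required.

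*The range $n<\binom k2$.* Here $k$ is admissible, because $n\le\binom kj$ for $2\le j\le k/2$. So $\mu\le k$. We show that $(m,n,k)$ is realizable for $m=\mu+1$. By (2.2), $m$ is large when $k$ is large.

We first check that $n\ge10rm$. If $r\le3$, this follows from $n>mk/4$. If $r\ge4$, put $r'=\lfloor(m-2)k/n\rfloor$, so that $3\le r'\le(m-2)/2$. Since $m-2$ is not admissible,
$$n>\binom{m-2}{r'}\ge\binom{m-2}3\ge10rm .$$

Suppose that $r\ge3$. If $\lambda\ge100$, then Lemma 3.7 and Theorem 3.5 finish the proof. If $\lambda<100$, then $r>\ln^2m$. Lemma 3.7 gives $H\ge\sigma$, so $a\le Y\le134X$. Therefore
$$H\ge\sigma+X/2\ge\sigma+(a+X)/270,$$
and Theorem 3.5(a) applies.

Finally, suppose that $r=2$, so that $r_0=2$ as well. Then $d=k-\mu\ge0$ and $d_0=d+1$. Put $h=2H_0/\mu\ge0$ and $y=\sqrt{2d+1}$. By (2.1), $a_0=h+d+1$. Since $\mu$ is admissible, one of the following holds.

- $H_0\ge A_0$. Then $h\ge2a_0/3$, so $h\ge2d+2\ge1+y$.
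- $H_0\ge\sigma_0$. Then $h\ge(\mu-1)\big(a_0/\binom{\mu-1}2\big)^{1/2}\ge\sqrt{2a_0}$, so $h\ge1+\sqrt{2d+3}\ge1+y$.

In either case,
$$H=H_0+\mu+k\ge\tfrac12\mu(1+y)+2\mu+d=\tfrac12(m-1)(y+5)+d,$$
and Lemma 3.6 applies. ∎

**Remark 3.9.** For each $k\ge2$, we have $R(n,k)=\lceil2n/k\rceil\le\mu(n,k)$ when $n>k(k-1)$ [14]. Hence the conclusion of Theorem 3.8 holds for all but finitely many pairs with $2\le k\le n/2$, and $0\le R(n,k)-\mu(n,k)\le C$ for *all* such pairs, with an absolute constant $C$.

The term $+1$ cannot be removed. For large $k$ and $n=\binom{k+1}2-1$, we have $\mu(n,k)=k+1$, whereas $R(n,k)=k+2$ [13].

## 4. Exact Values and the Cost of Intersections

Theorem 3.5 gives the exact minimum whenever $m=\mu(n,k)$ already has the required margin. This is the typical situation.

**Theorem 4.1.** *As $n\to\infty$, we have $R_\le(n,k)=R(n,k)=\mu(n,k)$ for all but $o(n)$ of the integers $k\in[2,n/2]$.*

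*Proof.* Fix small $\delta,\varepsilon>0$, and consider $\delta n\le k\le(\frac12-\delta)n$. Let $m=\mu(n,k)$. In this range, $\binom m{\lfloor mk/n\rfloor}$ grows exponentially with $m$. Together with (2.2), this gives $\log_2n\le m\le O_\delta(\log n)$.

For large $n$, we then have $r>\ln^2m$, $n\ge10rm$ and $1+\delta\le\lambda\le1/\delta$. Also $n\le\lambda\binom mr$ by (2.2), so $\alpha\le1$. By (2.3) with $u=1$,
$$\frac A\lambda\le\sigma\le\frac A\lambda+\frac1r\binom mr .$$
In particular, admissibility gives $H\ge A/\lambda$.

Suppose that $H\ge A/\lambda+\varepsilon\binom mr$. Since $a+X\le\binom mr$, Theorem 3.5(a) applies with $\varepsilon/2$, and $R(n,k)=m$. Thus every exceptional $k$ satisfies
$$0\le\binom mr-n+\Big(1-\frac1\lambda\Big)(mk-rn)<\varepsilon\binom mr. \tag{4.1}$$

It follows that $\delta n\le\binom mr\le2n$. Consecutive binomial coefficients in this range grow by a factor of at least $1+\delta$. So each $m$ allows only $O_\delta(1)$ values of $r$. For each pair $(m,r)$, inequality (4.1) allows $O_\delta(\varepsilon n/m)+1$ values of $k$.

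Summing over $m$ gives $O_\delta(\varepsilon n+\log n)$ exceptions. Now let $n\to\infty$, then $\varepsilon\to0$, and then $\delta\to0$. ∎

We can also compare intersections with unrestricted deduction. Let $a_{\mathrm I}(n,k)$ and $a_{\mathrm{II}}(n,k)$ be the minima of [18], for a known and an unknown label set respectively.

**Corollary 4.2.** *Fix $x\in(0,1)$, and let $n=\lfloor(x^2+2x)k^2/6\rfloor$. As $k\to\infty$, both $a_{\mathrm I}(n,k)$ and $a_{\mathrm{II}}(n,k)$ equal $xk+O(1)$, whereas*
$$R(n,k)=xk+\frac x{1+x}\sqrt{\frac{(1-x)k}2}+O(1).$$

*Proof.* For $2n/k\le m\le xk+O(\sqrt k)$, we have $r=2$ and $H=\binom m2+mk-3n$. This expression increases with $m$. For $m=xk+t$ with $t=O(\sqrt k)$,
$$H=(1+x)kt+O(k),\qquad A=\Big(\frac{x(1-x)}3+O(k^{-1/2})\Big)k^2,\qquad\sigma=x\sqrt{\frac{1-x}2}\,k^{3/2}+O(k).$$
Solving $H\ge\sigma$ gives $\mu(n,k)$ up to $O(1)$, and Theorem 3.8 gives $R(n,k)$.

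In this range, the threshold formula of [18] shows that $m$ samples separate and cover at most $n_m$ coupons, and that this is attained, where $3n_m=\binom m2+mk+O(m)$. This gives $a_{\mathrm{II}}$, and $a_{\mathrm I}$ differs from it by at most one [18]. ∎

**Remark 4.3.** In Corollary 4.2, the LYM inequality gives only the lower bound $xk+O(1)$. Applying the Kruskal–Katona theorem to all $A$ triples at once forces a shadow of order $k^{4/3}$, and so gives only $xk+O(k^{1/3})$. The term of order $\sqrt k$ comes from the localization in Theorem 3.1.

## 5. Conclusion

Deduction by intersections in the LCCP leads to Katona's problem on completely separating systems. For all large $k$ and all $n\ge2k$, we determined the minimum to within one, both for samples of size exactly $k$ and for samples of size at most $k$. For almost all pairs $(n,k)$, we determined it exactly.

Three questions remain. We have not computed $k_0$, and we do not know whether Theorem 3.8 holds for every $k\ge2$. We also do not decide between $\mu$ and $\mu+1$ in general. For bounded $r$, this appears to require sharp degree-constrained shadow theorems when the clique size does not divide $m$, a difficulty already present in [4]. Finally, one may allow a fixed number of parallel rounds of the peeling algorithm of [18]. This replaces antichains by families without long chains and interpolates between $R(n,k)$ and $a_{\mathrm{II}}(n,k)$.

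## Appendix. Proof of Proposition 3.2

Since $n\ge10rm$, one of $A,B$ is at least $5rm$. Let $u=r+1$ if $A\ge5rm$, and let $u=r$ otherwise. A *switch* is a pair of $u$-sets $T\cup\{0\}$ and $T\cup\{1\}$, where $0,1\notin T$.

*Step 1: a reserve.* We choose $4r+2$ switches and two further sets $F_r,F_{r+1}$, of sizes $r$ and $r+1$. We require these $q=8r+6$ sets to have distinct full orbits whose union $\mathcal R$ is an antichain.

Choose the switches and the two sets one at a time. Call a set of size $v\in\{r,r+1\}$ *bad* if at least one of the following holds:

1. its orbit is not full;
2. it equals, or is comparable with, a set in an orbit already chosen;
3. $v=u$, the integer $u$ is invertible modulo $m$, and the set is an arithmetic progression with difference $u^{-1}$.

A set of the first kind is fixed by a subgroup of some prime order $p$. There are at most $\log_2m$ choices of $p$, and each accounts for at most $\binom{m/p}{v/p}\le\binom mv^{1/2}$ sets. There are at most $qm^2$ sets of the second kind if $v=r+1$, and at most $q(r+1)m$ if $v=r$. There are at most $m$ sets of the third kind. So the bad sets have density $o(1)$ on each level, uniformly for $2\le r\le m/2$. In particular, $F_r$ and $F_{r+1}$ can be chosen.

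The bad sets form a shift-invariant family, so they have the same density among the $u$-sets containing a given point. At least a third of the $u$-sets containing $0$ avoid $1$, and vice versa. Hence, for a uniformly random $T$, neither $T\cup\{0\}$ nor $T\cup\{1\}$ is bad with probability $1-o(1)$.

Two such sets lie in different orbits. Indeed, suppose that $T\cup\{1\}=(T\cup\{0\})+s$. Summing the elements gives $us\equiv1\pmod m$, so $s$ generates $\mathbb Z_m$. A set whose shift by a generator $s$ contains just one new point is a progression with difference $s$, and such a set would be bad. Thus the reserve exists.

Let $\mathcal A'$ consist of the members of $\mathcal A$ that contain no member of $\mathcal R$. Let $\mathcal B'$ consist of the $r$-sets outside $\partial\mathcal A$ that lie in no member of $\mathcal R$. Both families are shift-invariant and disjoint from $\mathcal R$, and $\mathcal A'\cup\mathcal B'\cup\mathcal R$ is an antichain. Since $q\le11r$ and $q(r+1)\le17r^2$, the hypotheses give $|\mathcal A'|\ge A$ and $|\mathcal B'|\ge B$.

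*Step 2: the correct numbers of sets.* Call $2r+1$ of the switches *forward* and the others *backward*. Take the orbit of $T\cup\{0\}$ for each forward switch, and the orbit of $T\cup\{1\}$ for each backward switch. This uses $(4r+2)m\le5rm$ sets of size $u$.

Add whole orbits from $\mathcal A'$ and $\mathcal B'$ until the number $t_v$ of missing $v$-sets satisfies $0\le t_v<m$ for both $v=r$ and $v=r+1$. So far the family is regular. Now add the sets
$$F_v+\lfloor jm/t_v\rfloor,\qquad0\le j<t_v,\quad v\in\{r,r+1\}.$$
The family then has $A$ sets of size $r+1$ and $B$ sets of size $r$, so its average degree is $k$.

For $t_v>0$, the number of shifts $\lfloor jm/t_v\rfloor$ in an arc of length $b$ differs from $t_vb/m$ by less than $1$. Apply this to each of the $r+(r+1)$ elements of $F_r$ and $F_{r+1}$. It follows that the integers
$$D_i=\sum_{x=0}^i(\deg x-k),\qquad0\le i<m,$$
satisfy $|D_i|\le2r+1$. Also $D_{m-1}=0$.

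*Step 3: the correct degrees.* For each $i$ with $D_i>0$, replace $(T\cup\{0\})+i$ by $(T\cup\{1\})+i$ in $D_i$ of the forward switches. For each $i$ with $D_i<0$, make the reverse replacement in $-D_i$ of the backward switches.

The sets involved are distinct members of $\mathcal R$, so the result is an antichain with $n$ members. With $D_{-1}=0$, the new degree of $i$ is $\deg i-D_i+D_{i-1}=k$. ∎
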